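# Closing the Loop in Bisimulation Metric Learning: $2D+1$ Policies Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy bisimulation methods train a state encoder on the behaviour of a policy, while the policy sees the state only through that encoder. Existing convergence guarantees for this loop either assume that the policy keeps improving or let it look at the raw state. We determine when the loop can reach an optimal policy, for exact metric updates and continuous policies. If the task-relevant state has dimension $D$, it suffices to train the encoder on $2D+1$ policies per round. Starting from a fully collapsed encoder, the policies become optimal and the metric converges to that of an optimal policy. The number of rounds is independent of the states, the actions and the distractors. With $2D$ policies per round, there is a task on which every learner loses half of the optimal value at some state, in every round. The proof rests on a new policy improvement method that uses only state values of stationary policies. This method tolerates errors, so with polynomially many encoders it also turns value approximation bounds for learned metrics into guarantees for control.

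## 1 Introduction

A representation for reinforcement learning (RL) should discard what does not matter and keep what the agent needs in order to act. Consider an agent that balances a pole. Under a mirror-symmetric controller, a pole leaning left and a pole leaning right produce the same rewards forever. Judged by that controller's experience, the two states are equivalent. Yet they call for opposite actions.

The *on-policy bisimulation metric* [3] judges states in this way. It replaces the maximum over actions in the metric of Ferns et al. [4] with an average under the current policy. Deep Bisimulation for Control (DBC) [2] fits an encoder to this metric and trains the policy on top of the encoder. Each of the two therefore limits what the other can learn.

Kemertas and Aumentado-Armstrong [1, Eq. (5)] asked whether these joint updates converge:

$$\lim_{k\to\infty} d_k \overset{?}{=} d_{\pi^*}. \tag{1}$$

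They observed that the convergence argument for DBC assumes a continuously improving policy, which a collapsed encoder can make impossible. They singled out continuous state spaces as the doubtful case. We show that the answer is governed by the dimension of the task and by the number of policies on which the encoder is trained.

**Contributions.** We (i) prove that $2D+1$ policies per round achieve (1), with no assumption of improvement or of dense rewards; (ii) prove that $2D$ policies do not suffice for near-optimal control; (iii) give a policy improvement method that needs only approximate state values, and so covers learned dynamics and imperfect encoders; and (iv) show that its linear cost in the number of actions is unavoidable.

## 2 Related Work

**Joint Learning of Policies and Metrics.** Contraction arguments give convergence of the metric for a fixed policy [3, 6], including in recent variants designed for sparse rewards [7]. The closest result for a changing policy is that of Kemertas and Jepson [5], who analyze approximate policy iteration with bisimulation-based aggregation. They use the abstraction only for evaluation, and their greedy step returns a policy on the original states. Here every policy must be a function of the representation.

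Agarwal et al. [8] noted that reward-based similarity can disagree with similarity of optimal behaviour. Representations that serve many value functions have been advocated in [9, 10], and data from several given policies is used to identify latent states in [11]. To our knowledge, no earlier work determines how many policies a closed loop needs.

**Improving Policies from State Values.** *Policy switching* [12] follows, at each state, the given policy of highest value. It does at least as well as each given policy, but need not approach the optimum [13]. Evolutionary policy iteration [14] reaches the optimum by adding random mutations at individual states, which requires access to those states. Our method applies the policy switching argument repeatedly, with a handicap that shrinks geometrically.

**Embedding Theorems.** The count $2D+1$ is familiar from delay embeddings [15, 16], parameter identification [17] and the finite witness theorem [18]. Our Lemma 2 is a variant of these results and uses the covering argument of [16]. In that literature the available measurements are fixed in advance. Here a measurement is a policy, and it must be computable from the measurements of the previous round. Our lower bounds use the van Kampen–Flores and Borsuk–Ulam theorems [19], in the spirit of lower bounds for continuous approximation [20].

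## 3 Technical Approach

We first define the closed loop and state the main theorem. We then describe the two ingredients of its positive part, and finish with two further obstructions. Appendix B contains the proofs.

### 3.1 Preliminaries

We consider a Markov decision process (MDP) with a compact metric state space $\mathcal S$ and a finite set of $A\ge2$ actions. Rewards $R(s,a)\in[0,1]$ are continuous in $s$, and transitions $\mathcal P(\cdot|s,a)$ are weakly continuous in $s$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Policies are stationary and may be stochastic. We write

$$\mathcal P_aU(s)=\int U\,d\mathcal P(\cdot|s,a),\qquad \mathcal T_aU=R(\cdot,a)+\gamma\mathcal P_aU,$$

and denote averages under a policy by $r^\pi$, $\mathcal P^\pi$ and $\mathcal T_\pi$. A policy is *$\epsilon$-optimal* if $\|V^*-V^\pi\|_\infty\le\epsilon$. The policy $\pi^*$ is uniform over the optimal actions at each state. TV denotes total variation distance, and "metric" means pseudo-metric.

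For $c_R>0$ and $c_T\in(0,1)$, the on-policy bisimulation operator [3, 1] is

$$\mathcal F_\pi d(s,s')=c_R|r^\pi(s)-r^\pi(s')|+c_T\,W_1(d)\big(\mathcal P^\pi(\cdot|s),\mathcal P^\pi(\cdot|s')\big).$$

Its unique bounded fixed point is $d_\pi$. We write $\mathcal F_\pi^n$ for $n$ applications, and set $\mathcal F_\pi^\infty d=d_\pi$.

**Definition 1 (Readable functions).** A function or policy $f$ is *readable from* a continuous metric $d$ if $f$ is continuous and $d(s,s')=0$ implies $f(s)=f(s')$.

When $d(s,s')=\|\phi(s)-\phi(s')\|$, compactness makes this equivalent to $f=g\circ\phi$ for a continuous head $g$.

**Definition 2 (Closed loop).** Let $m\ge1$ and $n\in\{1,2,\dots,\infty\}$. A *closed loop with $m$ policies* starts from $d_0=0$. In round $k$ it chooses policies $\pi_k^1,\dots,\pi_k^m$ readable from $d_k$, and sets

$$d_{k+1}=\frac1m\sum_{j=1}^m\mathcal F^{\,n}_{\pi_k^j}d_k .$$

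The average corresponds to concatenating $m$ encoder blocks. The case $m=1$ is the joint iteration in (1). Taking $n=1$ alternates single metric updates with policy updates, while $n=\infty$ retrains the metric from scratch in each round.

**Definition 3 (Task dimension).** The MDP has *task dimension at most $D$* if there are a continuous metric $\varrho$ on $\mathcal S$ and a constant $C$ such that:

1. for every $r\in(0,1]$, at most $Cr^{-D}$ balls of $\varrho$-radius $r$ cover $\mathcal S$;
2. both $|R(s,a)-R(s',a)|$ and $W_1(\varrho)\big(\mathcal P(\cdot|s,a),\mathcal P(\cdot|s',a)\big)$ are at most $C\varrho(s,s')$, for all $s,s',a$.

For example, $\varrho$ may be the distance between the $D$-dimensional physical states behind two images, so that distractors do not count. The dynamics may be deterministic or stochastic, and need not be contractive. Finite MDPs have $D=0$.

Every closed loop ignores distractors: $\varrho(s,s')=0$ implies $d_k(s,s')=0$ for all $k$. Indeed, by induction the policies agree on such pairs, whose rewards are equal and whose successors can be coupled within $\{\varrho=0\}$.

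### 3.2 Theoretical Analysis

Throughout, $\epsilon\in(0,1]$ and $\ell=\ln(2H/\epsilon)$. The constants in $O(\cdot)$ are absolute.

#### 3.2.1 The Number of Policies That Closes the Loop

**Theorem 1 (Sharp threshold for joint convergence).** Fix any $\gamma$, $c_R$, $c_T$ and $n\in\{1,2,\dots,\infty\}$.

**(a)** Suppose the task dimension is at most $D$ and $m>2D$. There is a randomized choice of policies that almost surely forms a closed loop with $m$ policies, in which

$$\pi_k^j\to\pi^*\quad\text{and}\quad d_k\to d_{\pi^*}\quad\text{pointwise}.$$

For every $\epsilon$, all policies used after the first $O\big(H^2\ell^2(1+H\ell/n)\big)$ rounds are $\epsilon$-optimal.

**(b)** For every integer $D\ge1$, there is an MDP of task dimension at most $D$, with $2D+3$ actions, that has the following property. In every closed loop with $m\le2D$ policies, every policy $\pi$ readable from any $d_k$ satisfies

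$$V^\pi(s)\le\tfrac12V^*(s)\quad\text{at some state }s\text{ with }V^*(s)=\gamma H.$$

Thus a single suitably randomized policy achieves (1) in every finite MDP, while a single policy can already fail at control when $D=1$. Part (a) allows $c_T<\gamma$, so the "myopic" metrics considered in [1] cause no asymptotic loss. Part (b) holds even for a learner that knows the MDP.

Part (a) is consistent with the pole example, where $\pi^*$ is not a function of its own representation. The distances that carry the policy may tend to zero, but they stay positive in every round.

#### 3.2.2 Policy Improvement from Approximate State Values

An on-policy metric determines $V^\pi$. It does not determine the action values $\mathcal T_aV^\pi$ needed for a greedy step. We can test an action $a$ by playing it everywhere, but the change in value at a state then mixes the effect of $a$ at that state with its effects at all later states.

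A maximum principle separates the two. If the test lowers no value by more than $M$, later states can account for a loss of at most $\gamma M$. Any state that loses more must be harmed by its own action, and can revert to $\pi$. Reverting those states reduces $M$, and we repeat.

Suppose that evaluating a policy $\pi$ returns a bounded measurable estimate $\widehat V^\pi$. Let $M_t=H(1-\frac1{2H})^t$, and let $\delta_a$ be the policy that always plays $a$. All operations below act state by state.

> **Trial$(\pi,a,J)$.** Set $w_0\equiv1$ and write $\pi_t=w_t\delta_a+(1-w_t)\pi$. For $t=0,\dots,J-1$, set
> $$\lambda_t=\operatorname{clip}_{[0,1]}\Big(\frac{4H}{M_t}\big(\widehat V^{\pi_t}-\widehat V^{\pi}+M_{t+1}\big)\Big),\qquad w_{t+1}=\lambda_tw_t .$$
> Return $\pi_J$ and $w_J$.

> **Algorithm 1 (accuracy $\epsilon$).** Let $N=\lceil H\ln(3H/\epsilon)\rceil$ and $\tau=\epsilon/(3H^2\ln A)$. Let $J$ be the least integer with $M_J\le\epsilon/(3H)$, and let $\sigma_0$ be the uniform policy. For $i=0,\dots,N-1$:
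> 1. For each action $a$, in parallel, obtain a policy $\pi^a$ from Trial$(\sigma_i,a,J)$.
> 2. Set $\sigma_{i+1}=\sum_a\alpha_a\pi^a$, with weights $\alpha_a\propto\exp(\widehat V^{\pi^a}/\tau)$ that sum to one.
>
> Return $\sigma_N$.

For a bounded function $e\ge0$, let $\mathcal Ge$ be the bounded solution of $u=e+\gamma\max_a\mathcal P_au$. It is the largest discounted amount of $e$ that any policy can accumulate.

**Lemma 1 (A trial performs a Bellman backup).** Suppose every estimate has absolute error at most $e(s)$ at each state $s$. Then Trial$(\pi,a,J)$ satisfies:

1. $V^{\pi_J}\ge V^\pi-M_J-2\mathcal Ge$;
2. $w_J=1$ wherever $\mathcal T_aV^\pi-V^\pi\ge2\mathcal Ge-M_J/(4H)$;
3. $V^{\pi_J}\ge\mathcal T_aV^\pi-M_J-4\mathcal Ge$.

**Theorem 2 (State values suffice for control).** Algorithm 1 evaluates $K=O(AH^2\ell^2)$ policies in $O(H^2\ell^2)$ batches. Each policy it forms is a state-by-state function of the estimates from earlier batches. This function depends only on $A,\gamma,\epsilon$, and is $O(H^4\ell\ln(2A)/\epsilon)$-Lipschitz from the maximum norm to TV. Moreover:

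**(a)** If every estimate has uniform error at most $\xi$, then
$$\|V^*-V^{\sigma_N}\|_\infty\le\epsilon+6H^2\xi .$$

**(b)** Let $\rho_0$ and $\mu$ be state distributions. Suppose that, starting from $\rho_0$, the state distribution at any time under any sequence of policies is at most $C_\mu\mu$. If every estimate has $L^2(\mu)$ error at most $\xi$, then
$$\mathbb E_{\rho_0}[V^*-V^{\sigma_N}]\le\epsilon+6C_\mu H^2\sqrt K\,\xi .$$

No bound on the task dimension is needed here. The term $H^2\xi$ has the same order as in classical approximate policy iteration [21], which is given exact greedy steps on the raw states. The coverage condition in (b) is of the standard kind [22].

**Corollary 1 (Control with learned metrics).** Let $c_T\ge\gamma$. Suppose that for each evaluated policy $\pi$ we learn a continuous encoder $\phi$ with

$$\sup_{s,s'}\big|\,\|\phi(s)-\phi(s')\|-d_\pi(s,s')\big|\le\mathcal L .$$

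Then each encoder admits a $1/c_R$-Lipschitz critic with uniform error at most $\mathcal L/c_R$. With any such critics, every policy of Algorithm 1 reads only previously learned encoders, and the output is $(\epsilon+6H^2\mathcal L/c_R)$-optimal.

For a learned model whose predictions stay in $\mathcal S$, [1, Appendix D] gives

$$\mathcal L\le\mathcal E_\phi+\frac{2c_R}{1-c_T}\mathcal E_r+\frac{2c_T}{1-c_T}\mathcal E_{\mathcal P},$$

where the three terms are the uniform metric, reward and transition errors defined there. These errors therefore also bound the suboptimality of the final policy.

#### 3.2.3 Compressing Past Policies

Algorithm 1 uses all earlier estimates, whereas a closed loop overwrites its representation in each round. The following lemma reconciles the two.

**Lemma 2 (Random witnesses).** Let $\varrho$ be as in Definition 3, and let $m>2D$. Let $u_\theta(s)$ be a polynomial in $\theta\in\mathbb R^p$ whose coefficients are $\varrho$-Lipschitz functions of $s$. Draw $\theta^1,\dots,\theta^m$ independently and uniformly from $[0,1]^p$. Almost surely, for all $s,s'$,

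$$u_{\theta^j}(s)=u_{\theta^j}(s')\ \text{ for all }j\quad\Longrightarrow\quad u_\theta(s)=u_\theta(s')\ \text{ for all }\theta\in\mathbb R^p .$$

Finite-horizon values of a mixture of policies are polynomials in the mixture weights. Hence $m$ random mixtures retain the values of every policy mixed in, however small its weight. The loop in Theorem 1(a) trains the encoder on such mixtures, with nearly all weight on the latest output policy. Critics and actors are heads on that encoder and do not otherwise affect it.

#### 3.2.4 On Fixed Points and Sparse Rewards

Theorem 1(b) concerns the worst state. For a single policy, the failure also appears in the expected return at every continuous fixed point, whichever optimizer reaches it.

**Proposition 1 (No good single-policy fixed point).** There is an MDP with two actions and task dimension at most one, and an initial distribution $\rho_0$, such that every policy $\pi$ readable from $d_\pi$ satisfies $\mathbb E_{\rho_0}[V^*-V^\pi]\ge\gamma H/32$.

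We next allow unlimited memory, but bound the Lipschitz constant of the actor. Given policies $\pi_1,\pi_2,\dots$, let $\mathcal D_0=\{0\}$. Let $\mathcal D_j$ be the smallest uniformly closed convex set of metrics that contains $\mathcal D_{j-1}$ and is invariant under $\mathcal F_{\pi_j}$. This permits warm starts, damped updates and averages of stored metrics. The sequence has *gain $L$* if each $\pi_j$ is $L$-Lipschitz in TV with respect to some metric in $\mathcal D_{j-1}$.

**Theorem 3 (The cost of sparse rewards).** Let $c_R=1$ and $c_T=\gamma$. For every $A\ge2$ there is an MDP with $A$ actions and one rewarding state that has the following property. For every sequence of gain $L\ge1$, there is a state $s$ with $V^*(s)\ge H/2$ and

$$V^{\pi_j}(s)\le\tfrac12\quad\text{for all}\quad j\le(A-1)\Big\lfloor\frac{H}{2\lceil\log_{4/3}(2LH)\rceil}\Big\rfloor .$$

With exact metrics and values, Algorithm 1 has polynomial gain with respect to the average of the earlier metrics. It uses $\widetilde O(AH^2)$ policies, and Theorem 3 shows that $\widetilde\Omega(AH)$ are necessary.

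**Summary.** State values are enough to improve a policy (Theorem 2), and $2D+1$ random mixtures keep all of them in the representation (Lemma 2). Together these give Theorem 1(a). Topological obstructions show that neither the threshold $2D+1$ nor the factor $A$ can be improved in general.

## 4 Conclusion

**Limitations and Impact.** This work is theoretical. Theorem 1 assumes exact metric updates and does not bound the modulus of continuity of the actor, which may be very poor. Theorem 2 is quantitative and tolerates errors, but it stores more encoders. We do not analyze gradient descent on an encoder or the exploration needed to train one. The lower bounds use continuity of the policy. Theorem 1(b) does not cover damped updates, which retain older policies implicitly, although Proposition 1 and Theorem 3 do. A factor of $H$ remains between Theorems 2 and 3.

**Discussion.** On-policy bisimulation can support optimal control from a collapsed start, without intrinsic rewards or auxiliary encoder losses. What it needs is variety among the policies on which the encoder is trained, and the task dimension determines how much. In the proof of Theorem 1(b), two states have identical rewards and transitions under every training policy, so changing the transport distance cannot remove the obstruction. An objective that uses action labels can separate them, which gives a further reason for the inverse dynamics loss of [1]. A version of Theorem 1(a) that tolerates errors with $O(D)$ policies remains open.

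## Appendix A: Background

**Wasserstein distances.** For a bounded Borel cost $d\ge0$, the quantity $W_1(d)(\mu,\nu)$ is the infimum of $\mathbb E\,d$ over couplings of $\mu$ and $\nu$. Write $f^\oplus(s,s')=f(s)+f(s')$. For a constant $c\ge0$, the definition gives

$$|d-d'|\le f^\oplus+c\quad\Longrightarrow\quad|\mathcal F_\pi d-\mathcal F_\pi d'|\le c_T(\mathcal P^\pi f)^\oplus+c_Tc. \tag{2}$$

In particular, $\mathcal F_\pi$ has at most one bounded Borel fixed point.

If $d$ is a continuous metric on the compact space $\mathcal S$, optimal couplings exist, and $W_1(d)$ is weakly continuous and satisfies the triangle inequality [23, Chs. 4–6]. Hence, for continuous $\pi$, the operator $\mathcal F_\pi$ is a contraction on the continuous metrics bounded by $B=c_R/(1-c_T)$. All metrics in a closed loop belong to this set. The policy $\pi^*$ may be discontinuous, and we prove the existence of $d_{\pi^*}$ in Appendix B.4.

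**Topological theorems** [19, Thms. 2.1.1 and 5.1.1].

*Borsuk–Ulam.* Every continuous map from the sphere $S^k$ to $\mathbb R^k$ identifies two antipodal points.

*Van Kampen–Flores.* Let $X$ be the set of probability vectors in $\mathbb R^{2D+3}$ with at most $D+1$ nonzero entries. Every continuous map $X\to\mathbb R^{2D}$ identifies two points with disjoint supports.

**A comparison principle.** For every policy $\pi$ we have $(I-\gamma\mathcal P^\pi)\mathcal Ge\ge e$, so $(I-\gamma\mathcal P^\pi)^{-1}e\le\mathcal Ge$. For bounded $U$ we also have $V^\pi-U=(I-\gamma\mathcal P^\pi)^{-1}(\mathcal T_\pi U-U)$. Therefore

$$\mathcal T_\pi U\ge U-e\quad\Longrightarrow\quad V^\pi\ge U-\mathcal Ge. \tag{3}$$

For constants $c,c'\ge0$, we have $\mathcal G(ce+c')=c\,\mathcal Ge+Hc'$.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Let $y_t=V^{\pi_t}-V^\pi$ and $\widehat y_t=\widehat V^{\pi_t}-\widehat V^\pi$, so that $|\widehat y_t-y_t|\le2e$. Since $M_{t+1}=\gamma M_t+M_t/(2H)$,

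$$\lambda_t>0\iff\widehat y_t>-M_{t+1},\qquad\qquad\lambda_t<1\iff\widehat y_t<-\gamma M_t-\frac{M_t}{4H}. \tag{4}$$

**Part 1.** We show that, for all $t\le J$,

$$y_t\ge-M_t-2\mathcal Ge. \tag{5}$$

This holds at $t=0$ because $M_0=H$. For the index $t+1$, put $U=\max(V^{\pi_t},\,V^\pi-M_{t+1})$.

Where $\lambda_t>0$, (4) gives $y_t>-M_{t+1}-2e$. Hence

$$\mathcal T_{\pi_t}U\ge V^{\pi_t}\ge U-2e.$$

Where $\lambda_t<1$, (4) gives $y_t\le-\gamma M_{t+1}+2e$. Both terms in the definition of $U$ are then at most $V^\pi-\gamma M_{t+1}+2e$. Hence

$$\mathcal T_\pi U\ge V^\pi-\gamma M_{t+1}\ge U-2e.$$

Since $\pi_{t+1}=\lambda_t\pi_t+(1-\lambda_t)\pi$, we obtain $\mathcal T_{\pi_{t+1}}U\ge U-2e$ everywhere. By (3), $V^{\pi_{t+1}}\ge U-2\mathcal Ge$, which proves (5).

**Part 2.** Let $\Delta=\mathcal T_aV^\pi-V^\pi$. At a state where $w_t=1$, inequality (5) and $\gamma\mathcal P_a\mathcal Ge\le\mathcal Ge-e$ give

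$$y_t=\Delta+\gamma\mathcal P_ay_t\ge\Delta-\gamma M_t-2\mathcal Ge+2e. \tag{6}$$

If $\Delta\ge2\mathcal Ge-M_J/(4H)$ at this state, then $\widehat y_t\ge-\gamma M_t-M_t/(4H)$, so $\lambda_t=1$ by (4). Induction on $t$ gives $w_J=1$.

**Part 3.** We need $y_J\ge\Delta-M_J-4\mathcal Ge$. Where $\Delta\ge2\mathcal Ge$, this follows from Part 2 and (6) with $t=J$. Elsewhere it follows from (5). ∎

### B.2 Proofs of Theorem 2 and Corollary 1

**Counting.** Each iteration evaluates $1+A(J+1)$ policies in $J+1$ batches. Both $N$ and $J$ are $O(H\ell)$.

**Lipschitz constant.** Suppose the earlier estimates at two states differ by at most $z$. Then $\lambda_t$ differs by at most $8Hz/M_t$. Minimality of $J$ gives $M_J\ge\epsilon/(6H)$, so each $w_t$ differs by at most

$$8Hz\sum_{t<J}M_t^{-1}\le16H^2z/M_J\le96H^3z/\epsilon .$$

The softmax weights differ by at most $z/\tau$ in TV. The distance between two mixtures is at most the distance between their weights plus the largest distance between corresponding components. Each of the $N$ iterations therefore adds at most $96H^3/\epsilon+1/\tau$ to the Lipschitz constant.

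**Performance.** Let $e$ be the pointwise maximum of the $K$ absolute errors. In iteration $i$, put $U=\max_aV^{\pi^a}$. The softmax weights satisfy $\sum_a\alpha_a\widehat V^{\pi^a}\ge\max_a\widehat V^{\pi^a}-\tau\ln A$. Thus

$$\mathcal T_{\sigma_{i+1}}U\ge\sum_a\alpha_aV^{\pi^a}\ge U-2e-\tau\ln A .$$

By (3) and Part 3 of Lemma 1,

$$V^{\sigma_{i+1}}\ge\max_a\mathcal T_aV^{\sigma_i}-M_J-H\tau\ln A-6\mathcal Ge .$$

Subtracting from $V^*=\mathcal T_{\pi^*}V^*$ gives

$$V^*-V^{\sigma_{i+1}}\le\gamma\mathcal P^{\pi^*}(V^*-V^{\sigma_i})+M_J+H\tau\ln A+6\mathcal Ge .$$

Unrolling this recursion,

$$V^*-V^{\sigma_N}\le\gamma^NH+HM_J+H^2\tau\ln A+6\,\mathcal G(\mathcal Ge)\le\epsilon+6\,\mathcal G(\mathcal Ge).$$

If $e\le\xi$, the last term is at most $6H^2\xi$, which proves (a).

For (b), choose maximizing actions in the two equations that define $\mathcal G(\mathcal Ge)$. This gives policies $\pi'$ and $\pi''$ with

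$$\mathcal G(\mathcal Ge)=\sum_{i,j\ge0}\gamma^{i+j}(\mathcal P^{\pi'})^i(\mathcal P^{\pi''})^je .$$

Its expectation under $\rho_0$ is at most $C_\mu H^2\,\mathbb E_\mu e$. Finally, $\mathbb E_\mu e\le(\mathbb E_\mu e^2)^{1/2}\le\sqrt K\xi$. ∎

**Corollary 1.** For $c_T\ge\gamma$ we have $c_R|V^\pi(s)-V^\pi(s')|\le d_\pi(s,s')$ [1, Thm. 1]. The function

$$\widehat V^\pi(s)=\inf_{s'}\big\{V^\pi(s')+\|\phi(s)-\phi(s')\|/c_R\big\}$$

is $1/c_R$-Lipschitz in $\phi(s)$. It is at most $V^\pi(s)$, by taking $s'=s$, and at least $V^\pi(s)-\mathcal L/c_R$, by the cited inequality. Now apply Theorem 2(a). ∎

### B.3 Proof of Lemma 2

For $z=(s,s')$, write $F(z,\theta)=u_\theta(s)-u_\theta(s')$, and let $h$ bound its degree in $\theta$. Suppose $F(z,\cdot)$ is a nonzero polynomial that vanishes at every $\theta^j$. For each $j$, take a partial derivative of lowest order that is nonzero at $\theta^j$. Its order is at least one, so it can be written as $\partial_{i_j}G_j$, where $G_j$ is $F$ or a partial derivative of $F$. For some rational $\delta>0$ we then have

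$$G_j(z,\theta^j)=0,\qquad|\partial_{i_j}G_j(z,\theta^j)|\ge2\delta\qquad(j=1,\dots,m). \tag{7}$$

There are countably many choices of the $G_j$, the $i_j$ and $\delta$. It suffices to fix one, and to show that (7) holds for some $z$ with probability zero.

Give $\mathcal S^2$ the maximum of the two $\varrho$-distances. The functions $G_j$ and $\partial_{i_j}G_j$ are $C'$-Lipschitz in $z$ for some $C'>0$, uniformly over $\theta\in[0,1]^p$. Cover $\mathcal S^2$ by at most $C^2r^{-2D}$ balls of radius $r\le\min(1,\delta/C')$. If (7) holds, then some centre $z'$ satisfies

$$|G_j(z',\theta^j)|\le C'r,\qquad|\partial_{i_j}G_j(z',\theta^j)|\ge\delta\qquad(j=1,\dots,m). \tag{8}$$

Fix $z'$, $j$ and all coordinates of $\theta^j$ except the $i_j$-th. If $G_j$ is constant along this line, (8) fails on it. Otherwise $G_j$ takes each value at most $h$ times there. By change of variables, the part of the line where the $j$-th condition in (8) holds has length at most $2hC'r/\delta$.

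By independence and a union bound, the event is contained in one of probability at most $C^2r^{-2D}(2hC'r/\delta)^m$. This tends to zero as $r\to0$, because $m>2D$. ∎

### B.4 Proof of Theorem 1(a)

Call a function *regular* if it is $\varrho$-Lipschitz. Regular functions are bounded and continuous. They are closed under sums, products, composition with Lipschitz maps and, by Definition 3, the operators $\mathcal T_a$.

**Step 1: a deterministic schedule of policies.** The schedule runs in epochs $i=1,2,\dots$, with targets $\epsilon_i=(2H)^{-2^i}$. In epoch $i$, let $J'$ be the least integer with $M:=M_{J'}\le\epsilon_i/(4H)$, and put $\zeta=M/(16H)$. Let $h$ be the least integer with $e:=\gamma^hH\le\zeta/(6H^2)$. All evaluations in this epoch use the truncated values

$$\widehat V^\pi=\mathcal T_\pi^h0,$$

whose error is at most the constant $e$. Note that $2\mathcal Ge\le\zeta$.

Run Algorithm 1 with accuracy $\zeta$. By Theorem 2(a), its output $\sigma$ is $2\zeta$-optimal. Then run Trial$(\sigma,a,J')$ for each $a$, obtaining $\pi^a$ and $w^a$. The output of the epoch is

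$$\bar\pi_i(a|s)\propto\max\big(2w^a(s)-1,\,0\big).$$

Let $g_a=V^*-\mathcal T_aV^*\ge0$. At a state where $g_a=0$,

$$\mathcal T_aV^\sigma-V^\sigma\ge-2\zeta\ge2\mathcal Ge-M/(4H),$$

so $w^a=1$ by Part 2 of Lemma 1. In particular, the normalizing sum in $\bar\pi_i$ is at least one. By Part 1 of the same lemma,

$$w^ag_a\le V^*-\mathcal T_{\pi^a}V^*\le V^*-V^{\pi^a}\le M+3\zeta\le2M .$$

Thus $\bar\pi_i$ uses only actions with $g_a\le4M$, and it is $\epsilon_i$-optimal by (3). At each fixed state, $4M$ eventually falls below every positive $g_a$. From then on, $\bar\pi_i=\pi^*$ at that state.

Every policy in the schedule is a Lipschitz function of truncated values of policies from earlier batches. By induction, all these policies and all their truncated values are regular. With $\ell_i=\ln(2H/\epsilon_i)$, epoch $i$ has $O(H^2\ell_i^2)$ batches and $h=O(H\ell_i)$.

**Step 2: the loop.** We maintain a finite pool of policies, initially containing the uniform policy $\bar\pi_0$. The batches of the schedule enter the pool one at a time and are never removed. After adding a batch, we play $\lceil h/n\rceil$ rounds, or one round if $n=\infty$. The policy $\bar\pi_i$ enters with the first batch of epoch $i+1$.

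In round $k$, let the pool be $\{\nu_1,\dots,\nu_p\}$ and let $\bar\pi$ be the latest $\bar\pi_i$ in it. Define

$$\pi_\theta=\bar\pi+\frac{2^{-k}}p\sum_{b=1}^p\theta_b(\nu_b-\bar\pi),$$

and play $\pi_k^j=\pi_{\theta^j}$ for independent uniform $\theta^1,\dots,\theta^m\in[0,1]^p$.

The formula $\mathcal T_{\pi_\theta}U=\sum_a\pi_\theta(a|\cdot)\,\mathcal T_aU$ makes sense for every $\theta\in\mathbb R^p$. For regular $U$, each iterate $\mathcal T_{\pi_\theta}^lU$ is a polynomial in $\theta$ with regular coefficients. Every pool policy equals $\pi_\theta$ for some $\theta\in\mathbb R^p$. The pool and $\bar\pi$ do not depend on the random draws.

**Step 3: all policies are readable.** For a continuous policy $\pi$ and a continuous metric $d$,

$$U\text{ is readable from }d\quad\Longrightarrow\quad\mathcal T_\pi U\text{ is readable from }\mathcal F_\pi d. \tag{9}$$

Indeed, $\mathcal T_\pi U$ is continuous. If $\mathcal F_\pi d(s,s')=0$, the two rewards agree, and an optimal coupling of the successors is supported on $\{d=0\}$, where $U$ agrees.

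We claim that, almost surely, the following holds for all $k$:

> If $\nu$ was in the pool during the $i$ rounds preceding round $k$, then $\mathcal T_\nu^l0$ is readable from $d_k$ for every finite $l\le in$.

We read $0\cdot\infty$ as $0$, so the claim is trivial for $i=0$, and hence for $k=0$. Assume it for $k$. Let $\nu$ be in the pool in round $k$ and in the $i$ preceding rounds, and let $l\le(i+1)n$ be finite. Put

$$l'=\min(l,n),\qquad U=\mathcal T_\nu^{\,l-l'}0 .$$

If $l'=n$, then $U$ is readable from $d_k$ by the induction hypothesis. If $l'<n$, then $U=0$, which is readable from $\mathcal F_{\pi_k^j}^{\,n-l'}d_k$. In both cases, $l'$ applications of (9) show that $\mathcal T_{\pi_k^j}^{\,l'}U$ is readable from $\mathcal F^n_{\pi_k^j}d_k$. It is therefore readable from $d_{k+1}$, for every $j$.

Now apply Lemma 2 to $u_\theta=\mathcal T_{\pi_\theta}^{\,l'}U$. Almost surely, every $u_\theta$ is readable from $d_{k+1}$. This includes $\mathcal T_\nu^{\,l'}U=\mathcal T_\nu^l0$. Only countably many applications of Lemma 2 are needed, so the claim follows.

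Each pool policy is a continuous function of truncated values of policies from earlier batches. By the waiting times in Step 2 and the claim, those values are readable when the policy enters the pool, and in all later rounds. Hence all pool policies, and their mixtures $\pi_k^j$, are readable from $d_k$. The construction is a closed loop.

**Step 4: convergence of the policies.** After epoch $i$, a policy $\pi$ played in round $k$ satisfies

$$V^*-\mathcal T_\pi V^*\le\epsilon_i/H+2^{-k}H .$$

By (3), it is $(\epsilon_i+2^{-k}H^2)$-optimal. The first epoch with $\epsilon_i\le\epsilon/2$ has $\ell_i\le3\ell$. Since $\ell_i$ grows geometrically, this epoch ends within $O\big(H^2\ell^2(1+H\ell/n)\big)$ rounds. Also, $2^{-k}H^2\le\epsilon/2$ after $O(\ell)$ rounds. This proves the rate. Step 1 gives $\pi_k^j\to\pi^*$ pointwise.

**Step 5: convergence of the metrics.** Define

$$b_k(s)=\sup_{k'\ge k}\max_j\mathrm{TV}\big(\pi_{k'}^j(s),\pi^*(s)\big),$$

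so that $b_k\downarrow0$ pointwise. Let $f_k$ be the bounded solution of

$$f_k=2Bb_k+c_T\max_a\mathcal P_af_k .$$

The $f_k$ decrease. By dominated convergence, their limit solves $f=c_T\max_a\mathcal P_af$, and is therefore zero.

Fix $k$ and put $\nu=\pi_k^1$. Let $\pi$ be either $\pi^*$ or a policy played in round $k$ or later. At each state, $\mathrm{TV}(\pi,\nu)\le2b_k$. The triangle inequality for $W_1(d_\nu)$ and the identity $c_R+c_TB=B$ give

$$|\mathcal F_\pi d_\nu-d_\nu|\le(2Bb_k)^\oplus .$$

Combining this with (2), every bounded Borel metric $d$ satisfies

$$|d-d_\nu|\le f_k^\oplus+c\quad\Longrightarrow\quad|\mathcal F_\pi d-d_\nu|\le f_k^\oplus+c_Tc. \tag{10}$$

Such bounds are preserved by averages and limits. Starting from $|d_k-d_\nu|\le B$, we obtain

$$|d_{k'}-d_\nu|\le f_k^\oplus+c_T^{\,k'-k}B\qquad\text{for all }k'\ge k .$$

Since $k$ is arbitrary and $f_k\downarrow0$, the metrics $d_{k'}$ are pointwise Cauchy. Their limit $d_\infty$ is a bounded Borel metric with $|d_\infty-d_\nu|\le f_k^\oplus$. By (10), also $|\mathcal F_{\pi^*}d_\infty-d_\nu|\le f_k^\oplus$. Hence $|\mathcal F_{\pi^*}d_\infty-d_\infty|\le2f_k^\oplus$ for every $k$. So $d_\infty$ is the fixed point $d_{\pi^*}$. ∎

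### B.5 Proofs of Theorem 1(b) and Proposition 1

Both proofs use MDPs of the following form. The states are a compact set $X$ and two isolated absorbing states, a goal $\star$ and a failure state $\dagger$. The reward is one at $\star$ and zero elsewhere. From $x\in X$, action $a$ leads to $\star$ with probability $p_a(x)$, and to $\dagger$ otherwise.

Write $p^\pi(x)=\sum_a\pi(a|x)p_a(x)$, so that $V^\pi(x)=\gamma Hp^\pi(x)$. For every metric $d$,

$$p^\pi(x)=p^\pi(x')\quad\Longrightarrow\quad\mathcal F_\pi d(x,x')=0. \tag{11}$$

The same conclusion follows for $\mathcal F_\pi^nd$, for every $n\in\{1,\dots,\infty\}$.

**Theorem 1(b).** Let $X$ be the set in the van Kampen–Flores theorem, with one action per coordinate, and let

$$p_a(x)=x_a/\|x\|_\infty .$$

The set $X$ is a finite union of $D$-dimensional simplices. Each $p_a$ is Lipschitz, since $\|x\|_\infty\ge1/(D+1)$. The task dimension is therefore at most $D$. Also, $V^*=\gamma H$ on $X$.

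Consider any closed loop with $m\le2D$ and any $k\ge1$. The map

$$x\mapsto\big(p^{\pi_{k-1}^1}(x),\dots,p^{\pi_{k-1}^m}(x)\big)$$

is continuous, so it identifies two points $x,x'$ with disjoint supports. By (11), $d_k(x,x')=0$. For $k=0$, any two points with disjoint supports have this property.

A policy $\pi$ readable from $d_k$ uses the same action distribution at $x$ and $x'$. Disjointness gives $p_a(x)+p_a(x')\le1$ for every $a$, so $p^\pi(x)+p^\pi(x')\le1$. One of the two states therefore has $V^\pi\le\gamma H/2$. ∎

**Proposition 1.** Let $X$ be the boundary of $[0,1]^2$, let $p_a(x)=x_a$, and let $\rho_0$ be uniform on $X$. Put

$$E_1=\{1\}\times[0,\tfrac12],\qquad E_2=[0,\tfrac12]\times\{1\}.$$

Let $\pi$ be readable from $d_\pi$. By symmetry, assume $\max_{E_1}p^\pi\le\max_{E_2}p^\pi$.

The set $\Gamma=(\{0\}\times[0,1])\cup E_2$ is connected and contains the origin, where $p^\pi=0$. By the intermediate value theorem, every $x\in E_1$ has a partner $x'\in\Gamma$ with $p^\pi(x')=p^\pi(x)$. By (11), $\pi$ uses the same action distribution at both.

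Since $x_a+x'_a\le3/2$ for both actions, we get $p^\pi(x)\le3/4$. The loss is thus at least $\gamma H/4$ throughout $E_1$, and $\rho_0(E_1)=1/8$. ∎

### B.6 Proof of Theorem 3

Let $Q$ be the boundary of $[-1,1]^A$. The states are a failure state $\dagger$ and all words of length at most $H/2$ with letters in $Q$. The empty word $\star$ and the state $\dagger$ are absorbing, and only $\star$ gives reward, equal to one. From the word $qx$, with first letter $q$ and remainder $x$, action $a$ leads to $x$ with probability $(1+q_a)/2$ and to $\dagger$ otherwise.

Fix a sequence of gain $L$. Its policies are continuous, by induction. Write

$$p_i(qx)=\tfrac12\big(1+\langle\pi_i(qx),q\rangle\big).$$

Set $u_0\equiv0$. For $j\ge1$, define

$$u_j(\star)=H,\qquad u_j(qx)=\max_{1\le i\le j}p_i(qx)\,u_i(x).$$

These functions are nondecreasing in $j$ and satisfy $u_j(qx)\le u_j(x)$. By induction on word length, $V^{\pi_j}\le u_j\le H$.

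**What the metrics can distinguish.** Every $d\in\mathcal D_j$ satisfies

$$d(x,\dagger)\le u_j(x),\qquad d(qx,q'x)\le\max_{i\le j}|p_i(qx)-p_i(q'x)|\,u_i(x), \tag{12}$$

where an empty maximum is zero. To see this, note that the metrics satisfying (12) form a closed convex set, which contains $0$ and grows with $j$. This set is invariant under $\mathcal F_{\pi_j}$, because

$$\begin{aligned}
\mathcal F_{\pi_j}d(\star,\dagger)&=1+\gamma\,d(\star,\dagger),\\
\mathcal F_{\pi_j}d(qx,\dagger)&=\gamma\,p_j(qx)\,d(x,\dagger),\\
\mathcal F_{\pi_j}d(qx,q'x)&=\gamma\,|p_j(qx)-p_j(q'x)|\,d(x,\dagger).
\end{aligned}$$

**Defeating $A-1$ further policies.** Let $\delta=1/(2L)$. Suppose $u_j(x)\le\delta$, and put $j'=j+A-1$. Radial projection identifies $Q$ with $S^{A-1}$ and preserves antipodes. By the Borsuk–Ulam theorem, some $q\in Q$ satisfies

$$p_i(qx)=p_i((-q)x)\qquad\text{for all }j<i\le j'.$$

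Replacing $q$ by $-q$ if necessary, we may assume $\max_aq_a=1$.

By (12), every metric in $\mathcal D_{j'}$ puts $qx$ and $(-q)x$ within distance $\delta$. For $j<i\le j'$, the action distributions of $\pi_i$ at these two states therefore differ by at most $1/2$ in TV. It follows that

$$2p_i(qx)=p_i(qx)+p_i((-q)x)=1+\tfrac12\big\langle\pi_i(qx)-\pi_i((-q)x),\,q\big\rangle\le\tfrac32 .$$

Consequently,

$$u_j(qx)\le\delta,\qquad u_{j'}(qx)\le\max\big(\delta,\tfrac34u_{j'}(x)\big).$$

Prepending $\kappa=\lceil\log_{4/3}(2LH)\rceil$ letters in this way produces a word with $u_{j'}\le\delta$.

**Conclusion.** Start from $j=0$ and $x=\star$, and repeat this construction $\lfloor H/(2\kappa)\rfloor$ times. The resulting word $s$ has length $|s|\le H/2$, and

$$V^{\pi_j}(s)\le\delta\le\tfrac12\qquad\text{for all }j\le(A-1)\lfloor H/(2\kappa)\rfloor .$$

Every letter of $s$ has an action that succeeds with probability one. By Bernoulli's inequality, $V^*(s)=\gamma^{|s|}H\ge H-|s|\ge H/2$. ∎
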